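\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\calF}{{\mathcal F}}
\newcommand{\calH}{{\mathcal H}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\fhat}{\widehat{f}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}

\begin{document}

\title{An Elementary Proof of the Generalization Bound for Federated Learning with Nested Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In scalable federated learning, each client trains a submodel of one global network.
Nitta et al.\ bounded the generalization gap of this scheme by the local Rademacher complexities of the differences between consecutive submodels.
However, their argument needs a ratio-type deviation bound, Talagrand's inequality, Dudley's integral and Sudakov's minoration.
In this paper, we give a proof that uses none of these results.
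It applies one lemma twice, and we prove that lemma by a short induction from Jensen's inequality.
The resulting bound is two-sided, has explicit constants, and has no logarithmic factor on the complexity term.
In addition, we show by counterexamples that the printed statement needs three corrections: an omitted term, an omitted scale factor and a misplaced square.
Our theorem includes these corrections and adds no assumption.
\end{abstract}

\section{Introduction}
Clients in federated learning often need networks of different sizes.
ScalableFL, due to Nitta, Suzuki, Rodr\'iguez Mulet, Yaguchi and Hirai \cite{Nitta}, gives them nested submodels of a single network.
Theorem 1 of \cite{Nitta} explains the statistical benefit: the step from one submodel to the next is estimated from the data of all clients that use it, and its cost depends only on its local complexity.

The proof in \cite{Nitta} passes from Rademacher averages to covering numbers and back, and it quotes two strong concentration results.
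We show that all of this can be avoided.
Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the bound. It quotes no theorem on empirical processes or concentration of measure.
\item We obtain a stronger conclusion. The factor of order $\log^{3/2}$ of the sample size disappears, and both signs of the gap are controlled.
\item We show that the statement as printed is false, and we correct it. For each of the three corrections, a counterexample shows that the other two do not suffice.
\end{itemize}

\section{Related Works}
We know of no proof of the bound other than the argument in \cite{Nitta}.
Recent analyses of federated generalization, such as \cite{Filatrella,Emrani}, concern different models.
The closest work falls into three groups.

\paragraph{Local Rademacher Complexity}
Localization and the dyadic peeling of a function class are standard; see Bartlett, Bousquet and Mendelson \cite{BBM}.
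Suzuki, Abe and Nishimura \cite{Suzuki} localized the difference between a network and its compression, and \cite{Nitta} extends their scheme to a chain of submodels.
These analyses rest on Talagrand's inequality \cite{Bousquet}.

\paragraph{Multi-Task Learning}
Data from different clients are not identically distributed.
Klein and Rio \cite{KleinRio} proved Talagrand-type inequalities for such data, and Yousefi et al.\ \cite{Yousefi} developed local complexity bounds for multiple tasks.
Both use the entropy method.

\paragraph{Penalized Exponential Moments}
Maurey \cite{Maurey} derived concentration by tensorizing a one-coordinate infimum-convolution inequality.
Samson \cite{Samson} applied this method to suprema of empirical processes, through a dual form of the transport inequalities of Marton \cite{Marton} and Dembo \cite{Dembo}.
Random variance terms also appear in Panchenko \cite{Panchenko} and in the offset analysis of Kanade et al.\ \cite{Kanade}.
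Our Lemma \ref{lem:dev} is an inequality of Maurey--Samson type combined with the usual symmetrization and contraction arguments \cite{LT}, and its scalar estimate is the one used in \cite{Maurey,Talagrand}.
We do not claim these ingredients as new.

\subsubsection*{Proposed Proof}
Our observation is that this one lemma is enough, provided that the loss is removed before the submodels are telescoped.
Table \ref{tab:comparison} compares the tools.
The three that we use are all carried out in full in the Appendix.

\begin{table}[t]
\centering
\caption{Tools used in the two arguments.}
\label{tab:comparison}
\begin{tabular}{l|cc}
\hline
 & \cite{Nitta} & This paper \\
\hline
Ratio-type bound quoted from \cite{Steinwart} & $\surd$ & $\times$ \\
Talagrand's inequality & $\surd$ & $\times$ \\
Dudley's entropy integral & $\surd$ & $\times$ \\
Comparison of covering numbers & $\surd$ & $\times$ \\
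Sudakov's minoration & $\surd$ & $\times$ \\
Symmetrization & $\surd$ & $\surd$ \\
Dyadic peeling & $\surd$ & $\surd$ \\
Contraction in one coordinate & $\times$ & $\surd$ \\
\hline
\end{tabular}
\end{table}

\section{Methods}
The original argument has two sources of difficulty:
(1) it studies differences of losses, although the hypotheses concern differences of submodels, and
(2) it uses concentration inequalities that involve only population variances, although the hypotheses already control empirical ones.
We treat them in turn.

\subsection{Order of Decomposition}
Let $f^{(j)}$ be the $j$-th submodel and let $\ell$ be the loss.
The argument in \cite{Nitta} splits the gap into terms $\ell(f^{(j)},z)-\ell(f^{(j-1)},z)$ and compares their covering numbers with those of $f^{(j)}-f^{(j-1)}$.
The first difference is not a function of the second, so Lipschitz continuity does not justify this comparison.

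We instead remove the loss once, for all clients together.
The Rademacher sum that remains is linear in the submodels, so it telescopes exactly.
No covering number arises.

\subsection{Concentration}
We use a deviation bound in which each function pays for its own empirical and population second moments.
Such a bound follows one coordinate at a time.
Talagrand's inequality goes further and eliminates the empirical moment, but we never need that step.
In our first application, we bound lower deviations of squares, and the empirical part can be discarded because of its sign.
In the second, it is bounded by the hypothesis of the theorem.

\section{Theoretical Analysis}
We use the setting of \cite{Nitta}.
Each global model $f\in\calF$ determines real-valued submodels $f^{(j)}\in\calF_j$, where $\calF_1\subset\dots\subset\calF_M=\calF$.
Put $f^{(0)}=0$, and write $h_j^f=f^{(j)}-f^{(j-1)}$ for the increments.
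Task $m$ has $n_m\geq1$ observations $z_i^{(m)}=(x_i^{(m)},y_i^{(m)})$ with law $P_m$, and all observations are independent.
Let $\bar n_j=\sum_{m\geq j}n_m$, $n=\bar n_1$ and $\alpha_m=n_m/n$.
The training loss, the expected loss and their gap are
\begin{gather*}
\hat L(f)=\frac1n\sum_{m=1}^M\sum_{i=1}^{n_m}\ell(f^{(m)},z_i^{(m)}),\\
L(f)=\sum_{m=1}^M\alpha_m\EE_{Z\sim P_m}\ell(f^{(m)},Z),
\end{gather*}
and $\Delta(f)=\hat L(f)-L(f)$.
Let $\Delta_0$ be the gap when every client predicts $0$.
As usual, losses are taken to be integrable and suprema measurable.

For $\bar P_j=\sum_{m\geq j}n_mP_m/\bar n_j$, define
\begin{gather*}
\|h\|_{\bar n_j}^2=\frac1{\bar n_j}\sum_{m\geq j}\sum_{i=1}^{n_m}h(x_i^{(m)})^2,\\
\calH_j(r)=\{h_j^f : f\in\calF,\ \|h_j^f\|_{L^2(\bar P_j)}\leq r\}.
\end{gather*}
With independent uniform signs $\epsilon_{i,m}$, the local Rademacher complexity, written $\bar R_{j,r}(\calF_j)$ in \cite{Nitta}, is
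$$
\bar R_{j,r}=\EE\sup_{h\in\calH_j(r)}\frac1{\bar n_j}\sum_{m\geq j}\sum_{i=1}^{n_m}\epsilon_{i,m}h(x_i^{(m)}).
$$
We set it to $0$ for an empty class. It is nonnegative and nondecreasing in $r$.
The three assumptions below are those of \cite{Nitta}.

\begin{Assumption}[Lipschitz loss]
\label{ass:lip}
For all $f,g\in\calF\cup\{0\}$ and $z=(x,y)$, we have $|\ell(f,z)-\ell(g,z)|\leq|f(x)-g(x)|$.
\end{Assumption}

\begin{Assumption}[Bounded model]
\label{ass:bdd}
There is $B\geq1$ with $\|f\|_\infty\leq B$ for every $f\in\calF$.
\end{Assumption}

\begin{Assumption}[Growth of the complexity]
\label{ass:phi}
There are functions $\phi_j:(0,\infty)\to[0,\infty)$ with $\bar R_{j,r}\leq\phi_j(r)$ and $\phi_j(2r)\leq2\phi_j(r)$ for every $r>0$.
\end{Assumption}

For $t>0$, let $r_j^*=r_j^*(t)$ be the infimum of all $r>0$ such that
\begin{equation}
\frac{8B\phi_j(r)}{r^2}+B\sqrt{\frac{4t}{r^2\bar n_j}}+\frac{2B^2t}{r^2\bar n_j}\leq\frac12.
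\label{eq:rstar}
\end{equation}
Small $r$ violate \eqref{eq:rstar} and large powers of $2$ satisfy it, so $0<r_j^*<\infty$.

\begin{Theorem}
\label{thm:main}
Let Assumptions \ref{ass:lip}--\ref{ass:phi} hold.
Fix $t>0$ and $\hat r_1,\dots,\hat r_M>0$, and put $\dot r_j=\sqrt{2(\hat r_j^2+r_j^*(t)^2)}$ and $u=t+\log(2M)$.
With probability at least $1-e^{-t}$, every $\fhat\in\calF$ with
\begin{equation}
\|\fhat^{(j)}-\fhat^{(j-1)}\|_{\bar n_j}\leq\hat r_j\qquad(j=1,\dots,M)
\label{eq:hyp}
\end{equation}
satisfies
\begin{multline}
|\Delta(\fhat)-\Delta_0|\\
\leq\sum_{j=1}^M\frac{\bar n_j}{n}\Big[2\bar R_{j,\dot r_j}+4\dot r_j\sqrt{\frac{t+1}{\bar n_j}}+\frac{1400Bu}{\bar n_j}\Big].
\label{eq:main}
\end{multline}
\end{Theorem}

The proof is in Appendix A.
Since the bound is uniform, it applies to any trained network that satisfies \eqref{eq:hyp} almost surely.
For comparison, the bound of \cite{Nitta} is
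\begin{multline}
C\sum_{j=1}^M\Big(\sum_{m=j}^M\alpha_m\Big)\Big[\bar R_{j,\dot r_j}\sqrt{\log\bar n_j}\,\log(2\bar n_jB)\\
+\dot r_j\sqrt{\frac{u}{\bar n_j}}+\frac{1+Bu}{\bar n_j}\Big]
\label{eq:old}
\end{multline}
for a universal constant $C$.
The right side of \eqref{eq:main} is at most \eqref{eq:old} with $C=1406$.
Indeed, $\sum_{m\geq j}\alpha_m=\bar n_j/n$ and $t+1\leq2u$.
The logarithmic factor exceeds $1$ if $\bar n_j\geq2$, and if $\bar n_j=1$ we use $2\bar R_{j,\dot r_j}\leq4B\leq6Bu$.

Theorem \ref{thm:main} therefore implies Theorem 1 of \cite{Nitta}, with the following corrections.
\begin{enumerate}
\item \emph{The term $\Delta_0$.}
It is lost in the first telescoping identity of the original proof.
It vanishes whenever $\ell(0,\cdot)$ is constant on each task, as for the hinge and logistic losses.
\item \emph{The factor $B$ in the first term of \eqref{eq:rstar}.}
The printed definition has $8\phi_j(r)/r^2$.
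The two agree for $B=1$, and \eqref{eq:rstar} is exactly what that case gives when applied to the rescaled class $\calF/B$.
\item \emph{The square in the hypothesis.}
The printed theorem bounds the norms $\|\fhat^{(j)}-\fhat^{(j-1)}\|_{\bar n_m}$, $m\geq j$, by $\hat r_j^2$, while its proof uses \eqref{eq:hyp}.
For $\hat r_j\leq1$, the printed hypothesis implies \eqref{eq:hyp}.
\end{enumerate}

\section{Results}
We now show that none of the corrections can be dropped.
Each example satisfies Assumptions \ref{ass:lip}--\ref{ass:phi} and violates the bound \eqref{eq:old}, for any given $C$, even if the other two corrections are made.
We take $M=t=1$ and let $n\to\infty$.

\subsection{The Gap of the Zero Predictor}
Take $\calF=\{0\}$, $B=1$, $\phi_1=0$ and $\hat r_1=n^{-1/2}$.
Let $\ell(f,z)=|f(x)-y|$, with labels uniform on $\{0,1\}$.
Then $\dot r_1=O(n^{-1/2})$, so \eqref{eq:old} is $O(1/n)$.
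The gap is the mean label minus $1/2$.
By the central limit theorem, it exceeds \eqref{eq:old} with probability tending to $1/2>e^{-1}$.

\subsection{The Scale of the Critical Radius}
Take $B=20$, $\hat r_1=1$ and $\ell(f,z)=|f(x)-20|$, so that $\Delta_0=0$.
Let the input be uniform on a set of $n^2$ points.
Let $\calF$ consist of $0$ and all functions $20\cdot\mathbf 1_{A^c}$ with $|A|\leq n$.
We may take $\phi_1=10$, since $\epsilon f(x)\leq20\cdot\mathbf 1\{\epsilon=1\}$.

With the printed radius, $r_1^{*2}\to160$ and $\dot r_1^2\to322$.
Every nonzero member of $\calF$ has squared norm at least $400(1-1/n)$.
Hence $\bar R_{1,\dot r_1}=0$ for large $n$, and \eqref{eq:old} is $O(n^{-1/2})$.
Now let $\fhat=20\cdot\mathbf 1_{A^c}$, where $A$ is the set of observed inputs.
Its empirical norm is $0$, yet $\Delta(\fhat)\geq20(1-1/n)$ for every sample.

\subsection{The Square in the Hypothesis}
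Let $\calF$ consist of the constants $0$ and $B>2$, and let $\fhat=B$.
The printed hypothesis allows $\hat r_1=\sqrt B$.
Take $\ell(f,z)=-yf(x)$ with labels uniform on $\{-1,1\}$, and $\phi_1=B/\sqrt n$.
Then $\Delta_0=0$ and $\dot r_1^2\to2B<B^2$, so \eqref{eq:old} is at most $2C\sqrt{B/n}$ for large $n$.
However, $\sqrt n\,\Delta(\fhat)$ converges in law to $N(0,B^2)$.
For large $B$, the limiting probability of a violation is close to $1/2>e^{-1}$.

\section{Conclusions}
We proved the generalization bound of \cite{Nitta}, in corrected and sharper form, from one elementary deviation inequality.
Removing the loss before telescoping eliminates the covering numbers and the logarithms that came with them.
Keeping the empirical second moment in the deviation bound eliminates Talagrand's inequality.

\clearpage
\onecolumn
\appendix

\begin{center}
{\bf Appendix A: Proof of the Theorem}
\end{center}
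We apply Lemma \ref{lem:dev} of Appendix B first to the squared increments and then to the loss.
Put
$$
\tau_j=64B\sqrt{u/\bar n_j},\qquad \rho_j=\max\{\dot r_j,\tau_j\}.
$$
If $r$ satisfies \eqref{eq:rstar} and $k\geq0$ is an integer, then
$\bar R_{j,2^kr_j^*}\leq\bar R_{j,2^kr}\leq2^k\phi_j(r)\leq2^kr^2/(16B)$.
Taking the infimum over such $r$ gives
\begin{equation}
\bar R_{j,s}\leq\frac{s\,r_j^*}{16B}\qquad\text{for } s\in\{r_j^*,2r_j^*,4r_j^*,\dots\}.
\label{eq:dyadic}
\end{equation}
We call these radii dyadic.

\medskip
\noindent\emph{Step 1: the increments have population norm at most $\rho_j$.}
Fix $j$ and write $\|h\|=\|h\|_{L^2(\bar P_j)}$.
For each dyadic $s\geq\tau_j$ with $\calH_j(s)$ nonempty, apply Lemma \ref{lem:dev} to the $\bar n_j$ observations of tasks $j,\dots,M$, with
$$
\Theta=\calH_j(s),\qquad g_h=-h^2,\qquad b_h=4Bh,\qquad \lambda=\frac1{32B^2},\qquad v=\frac{\bar n_js^2}{1024B^2}=4u\frac{s^2}{\tau_j^2}.
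$$
The hypothesis of the lemma holds because $|h|\leq2B$.
We have $R=4B\bar n_j\bar R_{j,s}$.
Since $(h(x')^2-h(x)^2)_+^2\leq h(x')^4\leq4B^2h(x')^2$, we also have $V_h\leq4B^2\bar n_j\|h\|^2$.
Dividing by $\bar n_j$ and using \eqref{eq:dyadic}, we obtain
\begin{equation}
\|h\|^2-\|h\|_{\bar n_j}^2\leq\frac{s\,r_j^*}2+\frac{\|h\|^2}8+\frac{s^2}{32}\qquad\text{for all }h\in\calH_j(s),
\label{eq:shell}
\end{equation}
except with probability $e^{-v}$.
As $e^{-u}\leq1/2$, the total failure probability over all $j$ and $s$ is at most
$$
M(e^{-4u}+e^{-16u}+e^{-64u}+\cdots)\leq Me^{-u}/4=e^{-t}/8.
$$

Suppose that all the inequalities \eqref{eq:shell} hold, and let $h=h_j^f$ have $\|h\|>\rho_j$.
Choose a dyadic $s$ with $\|h\|\leq s<2\|h\|$. Then $s\geq\tau_j$, so
$$
\|h\|^2-\|h\|_{\bar n_j}^2\leq r_j^*\|h\|+\tfrac14\|h\|^2\leq r_j^{*2}+\tfrac12\|h\|^2.
$$
It follows that $\|h\|_{\bar n_j}^2>\dot r_j^2/2-r_j^{*2}=\hat r_j^2$.
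Hence every $\fhat$ satisfying \eqref{eq:hyp} belongs to the nonrandom class
$$
\calF^\circ=\{f\in\calF : h_j^f\in\calH_j(\rho_j)\text{ for all }j\}.
$$
If this class is empty, there is nothing more to prove.

\medskip
\noindent\emph{Step 2: the gap on $\calF^\circ$.}
Let $S=\sum_j\sqrt{\bar n_j}\,\rho_j$.
Apply Lemma \ref{lem:dev} to all $n$ observations, once for each sign below, with $\Theta=\calF^\circ$, $v=t+1$ and $\lambda=\sqrt v/(2S)$.
For an observation of task $m$, take
$$
g_f(z)=\pm\big(\ell(f^{(m)},z)-\ell(0,z)\big),\qquad b_f(z)=f^{(m)}(x).
$$
Assumption \ref{ass:lip} gives the hypothesis of the lemma, and also $|g_f|\leq|b_f|\leq B$.
The left side of \eqref{eq:dev} is $\pm n(\Delta(f)-\Delta_0)$.

The vector $\mathbf b_f=(f^{(m)}(x_i^{(m)}))_{m,i}\in\mathbb R^n$ telescopes:
\begin{equation}
\mathbf b_f=\sum_{j=1}^M\big(\mathbf 1\{m\geq j\}\,h_j^f(x_i^{(m)})\big)_{m,i}.
\label{eq:tele}
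\end{equation}
A supremum of a sum is at most the sum of the suprema, so $R\leq\sum_j\bar n_j\bar R_{j,\rho_j}$.

Let $f\in\calF^\circ$ satisfy \eqref{eq:hyp}, and let $\mathbf b_f'$ be the corresponding vector for the independent copy of the sample.
The triangle inequality applied to \eqref{eq:tele} gives
$$
\|\mathbf b_f\|_2\leq\sum_j\sqrt{\bar n_j}\,\|h_j^f\|_{\bar n_j}\leq S,\qquad
\big(\EE'\|\mathbf b_f'\|_2^2\big)^{1/2}\leq\sum_j\sqrt{\bar n_j}\,\|h_j^f\|_{L^2(\bar P_j)}\leq S.
$$
Thus $V_f\leq2\|\mathbf b_f\|_2^2+2\EE'\|\mathbf b_f'\|_2^2\leq4S^2$, and $\lambda V_f+v/\lambda\leq4S\sqrt v$.

The two steps together fail with probability at most $e^{-t}/8+2e^{-t-1}<e^{-t}$.
Otherwise, every $\fhat$ satisfying \eqref{eq:hyp} obeys
$$
|\Delta(\fhat)-\Delta_0|\leq\sum_{j=1}^M\frac{\bar n_j}n\Big[2\bar R_{j,\rho_j}+4\rho_j\sqrt{\frac{t+1}{\bar n_j}}\Big].
$$
If $\rho_j=\dot r_j$, the bracket consists of the first two terms in \eqref{eq:main}.
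If not, then $\rho_j=\tau_j>r_j^*$, and rounding $\tau_j$ up to a dyadic radius in \eqref{eq:dyadic} gives $\bar R_{j,\tau_j}\leq\tau_j^2/(8B)$.
Since $t+1\leq2u$, the bracket is then at most $(1024+256\sqrt2)Bu/\bar n_j\leq1400Bu/\bar n_j$.
This proves \eqref{eq:main}. \hfill$\square$

\vspace{1cm}
\begin{center}
{\bf Appendix B: Auxiliary Lemma}
\end{center}
Let $Z_1,\dots,Z_N$ be independent, with possibly different laws.
Let $(Z_k')$ be an independent copy, and let $\EE'$ integrate over this copy only.
Let $(\epsilon_k)$ be independent uniform signs, independent of both, and write $d_+=\max\{d,0\}$.

\begin{Lemma}[Deviation bound of Maurey--Samson type, cf.\ \cite{Maurey,Samson,LT}]
\label{lem:dev}
Let $\Theta$ be a nonempty set, and let $g_{\theta,k}$ and $b_{\theta,k}$ $(\theta\in\Theta,\ k\leq N)$ be uniformly bounded functions such that
$|g_{\theta,k}-g_{\eta,k}|\leq|b_{\theta,k}-b_{\eta,k}|$ pointwise for all $\theta,\eta,k$.
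Put
$$
R=\EE\sup_\theta\sum_{k=1}^N\epsilon_kb_{\theta,k}(Z_k),\qquad
V_\theta=\sum_{k=1}^N\EE'\big(g_{\theta,k}(Z_k)-g_{\theta,k}(Z_k')\big)_+^2.
$$
For any fixed $\lambda,v>0$, with probability at least $1-e^{-v}$,
\begin{equation}
\sum_{k=1}^N\big(g_{\theta,k}(Z_k)-\EE g_{\theta,k}(Z_k)\big)\leq2R+\lambda V_\theta+\frac v\lambda\qquad\text{for all }\theta\in\Theta.
\label{eq:dev}
\end{equation}
\end{Lemma}

\noindent\emph{Proof.}
Multiplying $g$ and $b$ by $\lambda$, we may assume $\lambda=1$. Put
$$
\xi_{\theta,k}=g_{\theta,k}(Z_k)-\EE g_{\theta,k}(Z_k)-\EE'\big(g_{\theta,k}(Z_k)-g_{\theta,k}(Z_k')\big)_+^2,\qquad
\zeta_{\theta,k}=2\epsilon_kb_{\theta,k}(Z_k).
$$
We show that, for every bounded family of real numbers $(a_\theta)$,
\begin{equation}
\log\EE\exp\sup_\theta\Big(a_\theta+\sum_{k=1}^N\xi_{\theta,k}\Big)\leq\EE\sup_\theta\Big(a_\theta+\sum_{k=1}^N\zeta_{\theta,k}\Big).
\label{eq:mgf}
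\end{equation}
Markov's inequality and the case $a_\theta=0$ then give \eqref{eq:dev}.

\medskip
\noindent\emph{One coordinate.}
The odd increasing function $\psi(d)=\operatorname{sgn}(d)(1-e^{-|d|})$ satisfies
\begin{equation}
e^{d-d_+^2}\leq1+\psi(d)\qquad(d\in\mathbb R).
\label{eq:scalar}
\end{equation}
This is an equality for $d\leq0$, and for $d\geq1$ the left side is at most $1$.
For $0\leq d\leq1$, it follows from
$$
e^{d-d^2}+e^{-d}=2e^{-d^2/2}\cosh(d-d^2/2)\leq2e^{-d^2/2}\cosh d\leq2.
$$

Let $N=1$ and drop the index $k$. Put
$$
y_\theta(z)=a_\theta+g_\theta(z)-\EE g_\theta(Z),\qquad U(z)=\sup_\theta y_\theta(z),\qquad D_\theta=y_\theta(Z)-U(Z').
$$
Then $D_\theta\leq g_\theta(Z)-g_\theta(Z')$ and $D_\theta\leq U(Z)-U(Z')$.
Using the first inequality with Jensen's inequality, and the second with \eqref{eq:scalar}, we get
$$
\exp\big(a_\theta+\xi_\theta-\EE U(Z)\big)\leq\EE'\exp\big(D_\theta-(D_\theta)_+^2\big)\leq1+\EE'\psi\big(U(Z)-U(Z')\big).
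$$
The right side does not depend on $\theta$, and its mean is $1$ because $\psi$ is odd.
So the left side of \eqref{eq:mgf} is at most $\EE U(Z)$. Moreover,
\begin{align*}
\EE U(Z)&\leq\EE\sup_\theta\big(a_\theta+g_\theta(Z)-g_\theta(Z')\big)
\leq\EE\sup_\theta\Big(\frac{a_\theta}2+g_\theta(Z)\Big)+\EE\sup_\eta\Big(\frac{a_\eta}2-g_\eta(Z)\Big)\\
&\leq\EE\sup_{\theta,\eta}\Big(\frac{a_\theta+a_\eta}2+|b_\theta(Z)-b_\eta(Z)|\Big)
=\EE\sup_\theta\big(a_\theta+2\epsilon b_\theta(Z)\big).
\end{align*}
In the last step, symmetry in $\theta$ and $\eta$ removes the absolute value, and the supremum splits into the two values of $\epsilon$.
This proves \eqref{eq:mgf} for $N=1$.

\medskip
\noindent\emph{Induction.}
Let $\EE_N$ integrate over $(Z_N,\epsilon_N)$, and let $\EE_{<N}$ integrate over the earlier coordinates. Put
$$
W=\sup_\theta\Big(a_\theta+\zeta_{\theta,N}+\sum_{k<N}\xi_{\theta,k}\Big),\qquad c=\log\EE_{<N}e^W.
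$$
By the case $N=1$ with the earlier coordinates fixed, the left side of \eqref{eq:mgf} is at most $\log\EE_{<N}e^{\EE_NW}$.
This is at most $\EE_Nc$, because Jensen's inequality gives
$\EE_{<N}e^{\EE_N(W-c)}\leq\EE_N\EE_{<N}e^{W-c}=1$.
Finally, the induction hypothesis with $a_\theta+\zeta_{\theta,N}$ in place of $a_\theta$ shows that $\EE_Nc$ is at most the right side of \eqref{eq:mgf}. \hfill$\square$

\end{document}
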